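# Sharp window thresholds for data-driven deadbeat observers under white measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we determine how long a window a deadbeat observer (DBO) needs when the measured variables of a higher-order LTI system carry white noise. Fix the delay of the observer. Let $\Gamma_k$ be the least error covariance of a DBO of depth $k$, and let $\Gamma_\infty$ be its limit. Under Gaussian noise, no estimator with that delay beats $\Gamma_\infty$ in the worst case. For every system of order at most $n$ that has a DBO of depth $\ell$, we prove
$$(k+1)(\Gamma_k-\Gamma_\infty)\preceq n^2(\ell+1)(\Gamma_\ell-\Gamma_\infty),\qquad k\ge\ell .$$
Free inputs and unstable or uncontrollable modes are allowed, and the constant $n^2$ is optimal. It follows that finite, exact and informative data bracket $\Gamma_\infty$. We also construct an observer from historical data corrupted by white Gaussian noise of known variance. On trajectories whose second moments are dominated by those of the data, its error is at most $\Gamma_\infty+\epsilon(\Gamma_\ell+I)$ with high probability. The required data length is polynomial in $n$, $\ell$, $1/\epsilon$ and the number of variables.

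## I. Introduction

A deadbeat observer (DBO) recovers the *relevant* variables of a system from its *measured* variables, exactly and after finitely many steps. The theory for higher-order difference equations was developed in [2], [3], and Bharti and Pal [1] recently made it data-driven. Their key result is a local-to-global principle: for a system of order $n$, windows of depth $2n$ decide whether a DBO exists. They assume exact data, and leave noisy data and causal observers for future work.

With noise, existence alone says little. At depth $2n$, the best deadbeat predictor can have an error variance exponentially larger in $n$ than that of the Kalman filter (Section VI). One therefore wants to know what accuracy is attainable, and how deep the windows must be to attain it. Optimal finite-window filters are well known [4]. However, the usual guarantees for replacing a Kalman filter by a finite window depend on the decay rate of that filter [5], [6]. This rate is unknown in a data-driven setting, and it can be arbitrarily slow even when $n=1$.

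In this letter, we show that a local-to-global principle survives white noise, with a threshold that does not involve the coefficients of the system. For a causal observer, depth $n^2(n+1)/\epsilon$ removes all but a fraction $\epsilon$ of the avoidable error covariance of the best DBO of depth $n$. This depth is asymptotically necessary as $\epsilon\to0$.

The closest earlier results concern scalar autonomous signals with no growing exponential mode. For these, one-sided reproducing filters of squared norm of order $n^2/k$ are studied in [7], [8], and [8] computes the limiting constant for polynomial signals. The order $n^2/k$ goes back to Halász [9] and Kós [10]. Erdélyi [11] conjectured the optimal constant in continuous time, and Dégot [12] gave a related effective form of Szegő's theorem. We use a scalar inequality of this kind as a tool (Lemma 4), and prove it in full because we need its exact constant. The main result concerns arbitrary behaviours and arbitrary relevant variables, for which $\Gamma_\infty$ is usually nonzero. Our contributions are the following.

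- We prove the local-to-global inequality in the abstract, a variant in which the delay may be chosen, and a comparison with the Kalman predictor (Section III). All three have optimal constants (Section VI).
- We bracket the accuracy attainable by any estimator using finite, exact and informative data (Section IV).
- We give an algorithm for noisy historical data, with a guarantee that needs no stability or amplitude assumption (Section V).

*Notation:* The set $\mathbb N$ includes $0$, $\mathrm i$ is the imaginary unit, and $\preceq$ is the semidefinite order. For a constant matrix, $\|\cdot\|$ is the spectral norm and $\dagger$ the pseudoinverse. For a scalar or row-vector series $f(z)=\sum f_iz^i$, we put $\|f\|^2=\sum|f_i|^2$. This is the mean of $|f|^2$ on the unit circle. The degree of a vector is the largest degree of its entries, and a negative bound on a degree means that the polynomial is zero.

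## II. Preliminaries

Let $\sigma$ be the left shift. We consider the behaviour
$$\mathfrak B=\{w=(w_1,w_2)\in(\mathbb R^{q_1+q_2})^{\mathbb N}\mid R_1(\sigma)w_1+R_2(\sigma)w_2=0\},$$
where $w_1$ is measured, $w_2$ is relevant, and $R=[R_1\ R_2]$ has full row rank. Its order is the largest degree of a maximal minor of $R$. Throughout, $n\ge1$ is an upper bound on the order. As in [1], irrelevant variables such as unknown inputs are removed by projection.

We write $w|_k=\mathrm{col}(w(0),\dots,w(k))$ and $\mathfrak B_k=\{w|_k\mid w\in\mathfrak B\}$. The orthogonal projector onto $\{w_1|_k\mid w\in\mathfrak B\}$ is denoted by $\Pi_k$.

**Definition 1.** Let $0\le\tau\le k$. A matrix $F=[F_k\ \cdots\ F_0]$ is a *DBO of depth $k$ and delay $\tau$* if every $w\in\mathfrak B$ satisfies
$$w_2(t-\tau)=\sum_{i=0}^kF_iw_1(t-i),\qquad t\ge k .$$
It is *causal* if $\tau=0$. We identify $F$ with $F(z)=\sum F_iz^i$.

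These are the consistent DBOs constructed in [1], and every reconstructible system has one for some $k$ and $\tau$. By [1, Section III], such an $F$ exists if and only if $w_1|_k=0$ implies $w_2(k-\tau)=0$. A DBO of depth $k$ is also one of any larger depth. Except in Theorem 8 and its example, the delay is fixed.

**Lemma 2.** *If a DBO with delay $\tau$ exists, then one of depth $n+\tau$ exists.*

*Proof.* Take a driving-variable representation with at most $n$ states [1, Section III]. Let $\mathcal Z_N$ be the space of states at time $N$ that are compatible with $w_1=0$ at times $0,\dots,N-1$. Then $\mathcal Z_0$ is the whole state space, and $\mathcal Z_{N+1}$ is obtained from $\mathcal Z_N$ by a fixed inclusion-preserving map. Hence the spaces decrease and are constant from $N=n$ onwards, so $\mathcal Z_n\subseteq\mathcal Z_N$ for every $N$.

A DBO of depth $N+\tau$ exists exactly when every solution that starts in $\mathcal Z_N$ and has $w_1|_\tau=0$ also has $w_2(0)=0$. If this holds for some $N$, it holds for $N=n$. ∎

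Suppose now that we record $w_1+\xi$, where $\xi$ is zero-mean white noise of covariance $I$. The error of a DBO $F$ then has covariance $FF^\top$, whatever the trajectory. The next statement is the Gauss–Markov theorem in this setting.

**Proposition 3.** *Suppose that a DBO of depth $\ell$ exists, and let $k\ge\ell$.*

*(i) The matrix $F^{(k)}=F\Pi_k$ is the same for all DBOs $F$ of depth $k$. It is a DBO, and its error covariance $\Gamma_k$ is the least among them. The sequence $\Gamma_k$ decreases to a limit $\Gamma_\infty$.*

*(ii) If $\xi$ is Gaussian and $c\in\mathbb R^{q_2}$, every estimate of $c^\top w_2(k-\tau)$ from $(w_1+\xi)|_k$, linear or not, has worst-case mean-square error at least $c^\top\Gamma_kc\ge c^\top\Gamma_\infty c$.*

*If no DBO with delay $\tau$ exists, every estimate of $w_2(k-\tau)$ has infinite worst-case error.*

*Proof.* All DBOs of depth $k$ agree on the image of $\Pi_k$, and $FF^\top\succeq F\Pi_kF^\top$. This gives (i).

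For (ii), give $w_1|_k$ the prior $\mathcal N(0,a\Pi_k)$. The Bayes risk is $\frac a{1+a}c^\top\Gamma_kc$, and we let $a\to\infty$.

If no DBO exists, there are trajectories with the same $w_1|_k$ and arbitrarily distant values of $w_2(k-\tau)$. ∎

Thus $\Gamma_\infty$ is the limit of accuracy for estimators that know the model and use the entire past. We call $\Gamma_k$ the *local* and $\Gamma_\infty$ the *global* noise gain.

## III. Local and global noise gain

Define
$$\rho_{n,k}=\frac{(k!)^2}{(k-n)!\,(k+n)!}=\prod_{i=1}^n\Bigl(1-\frac n{k+i}\Bigr)\quad(k\ge n),$$
and put $\rho_{n,k}=0$ for $k<n$. For $\ell\le k$, let
$$\varepsilon_{\ell,k}=1-\prod_{j=k-\ell}^k\rho_{n,j},\qquad \kappa_{\ell,k}=\frac{n^2(\ell+1)}{k+1}.$$
We first prove two lemmas about scalar polynomials. We then reduce an arbitrary behaviour to them.

**Lemma 4.** *Let $\delta\in\mathbb C[z]$ have degree at most $n$, no zeros in $|z|<1$, and $\delta(0)=1$. For every $k\ge n$ there is a polynomial $v$ with $\deg v\le k-n$, $v(0)=1$ and $\|v\delta\|^2\le1/\rho_{n,k}$.*

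*Proof.* The polynomial $p(z)=z^n\delta(1/z)=\prod_{j=1}^n(z-\lambda_j)$ has all its roots in the closed unit disc. Let $h_m$ be the minimum of $\|p\Phi\|^2$ over monic $\Phi$ of degree $m$. After reversing coefficients, the claim is $h_m\le1/\rho_{n,m+n}$.

Since $h_m$ is continuous in the roots, we may assume $\lambda_j=r_je^{\mathrm i\theta_j}$ with $0<r_j<1$. We fix the $r_j$ and vary the angles.

The minimiser $\Phi_m$ is the monic orthogonal polynomial for the weight $|p|^2$ on the unit circle. Put $\Phi_m^*(z)=z^m\overline{\Phi_m(1/\bar z)}$ and $\gamma_m=\Phi_{m+1}(0)$. We use the following standard facts [13, Chapters 1 and 2]. The zeros of $\Phi_m$ lie in the open disc, $\Phi_m^*$ is orthogonal to $z,\dots,z^m$, and
$$\Phi_{m+1}=z\Phi_m+\gamma_m\Phi_m^*,\qquad h_{m+1}=(1-|\gamma_m|^2)h_m,\tag{1}$$
$$\sum_{i=0}^m\frac{|\Phi_i(z)|^2}{h_i}=\frac{|\Phi_{m+1}^*(z)|^2-|\Phi_{m+1}(z)|^2}{h_{m+1}(1-|z|^2)}.\tag{2}$$

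*Step 1: dependence on one root.* Write $p=(z-\lambda)\tilde p$ with $\lambda=re^{\mathrm i\theta}$. Quantities for the weight $|\tilde p|^2$ carry a tilde, and they do not depend on $\theta$. The function
$$S(z)=z\,\tilde\Phi_{m+1}(z)/\tilde\Phi_{m+1}^*(z)$$
maps the disc into itself, and $s=S(\lambda)$ satisfies $|s|<r$.

The number $h_m$ is the least squared norm, for the weight $|\tilde p|^2$, of a monic polynomial of degree $m+1$ that vanishes at $\lambda$. Hence (2) gives
$$h_m=\tilde h_{m+1}+\frac{|\tilde\Phi_{m+1}(\lambda)|^2}{\sum_{i\le m}|\tilde\Phi_i(\lambda)|^2/\tilde h_i}
=\tilde h_{m+1}\Bigl(1+\frac{(1-r^2)|s|^2}{r^2-|s|^2}\Bigr).\tag{3}$$

Let $\zeta=1/\bar\lambda$. On the circle, $(z-\lambda)(z-\zeta)=-\zeta z|z-\lambda|^2$. Therefore $\Psi=(z-\lambda)(z-\zeta)\Phi_{m+1}$ is orthogonal to $z,\dots,z^{m+1}$ for the weight $|\tilde p|^2$. The polynomials of degree at most $m+3$ with this property form a three-dimensional space, with basis $z\tilde\Phi_{m+2}$, $z\tilde\Phi_{m+1}$, $\tilde\Phi_{m+1}^*$. As $\Psi$ is monic, (1) gives
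$$\Psi=(z+a_1)\,z\tilde\Phi_{m+1}+(\tilde\gamma z+a_0)\,\tilde\Phi_{m+1}^*,$$
where $\tilde\gamma=\tilde\gamma_{m+1}$ and $a_0=\Psi(0)=e^{2\mathrm i\theta}\gamma_m$. The equations $\Psi(\lambda)=\Psi(\zeta)=0$ read
$$(\lambda+a_1)s+\tilde\gamma\lambda+a_0=0,\qquad \zeta+a_1+(\tilde\gamma\zeta+a_0)\bar s=0 .$$
Eliminating $a_1$, we obtain
$$e^{\mathrm i\theta}\gamma_m=\frac{(1-r^2)s+\tilde\gamma\,(|s|^2-r^2)}{r\,(1-|s|^2)}.\tag{4}$$

Suppose that $\partial_\theta h_m=0$. By (3), $\partial_\theta|s|^2=0$. Differentiating (4) and applying the Schwarz–Pick inequality to $S$ gives
$$\bigl|\partial_\theta(e^{\mathrm i\theta}\gamma_m)\bigr|=\frac{(1-r^2)\,|S'(\lambda)|}{1-|S(\lambda)|^2}\le1.\tag{5}$$

*Step 2: rotating all roots.* Adding $\phi$ to every angle multiplies $\gamma_m$ by $e^{\mathrm i(m+1)\phi}$. Thus $\alpha=e^{\mathrm i(\theta_1+\dots+\theta_n)}\gamma_m$ satisfies
$$\sum_{j=1}^n\partial_{\theta_j}\alpha=\mathrm i(m+n+1)\alpha .$$
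Let $h_m^{\max}$ be the maximum of $h_m$ over the angles. At a maximiser, (5) applies to every root, so $|\gamma_m|\le n/(m+n+1)$. With $k=m+n$, (1) now gives
$$h_m^{\max}\le\frac{(k+1)^2}{(k+1)^2-n^2}\,h_{m+1}^{\max}=\frac{\rho_{n,k+1}}{\rho_{n,k}}\,h_{m+1}^{\max}.$$
Hence $\rho_{n,m+n}h_m^{\max}$ is nondecreasing in $m$.

Finally, $\prod_j(z^N-\lambda_j^N)$ is a monic multiple of $p$ of norm at most $\prod_j(1+r_j^N)$, which tends to $1$ as $N\to\infty$. So $\limsup_m h_m^{\max}\le1$. Since $\rho_{n,k}\le1$, we conclude that $\rho_{n,m+n}h_m^{\max}\le1$ for all $m$. ∎

**Lemma 5.** *Let $\delta$ be as in Lemma 4, let $\ell\le k$, and let $g\in\mathbb C[z]$ have degree at most $\ell$. There is a polynomial $v$ with $\deg v\le k-n$ and $\|g+v\delta\|^2\le\varepsilon_{\ell,k}\|g\|^2$. Moreover, $\varepsilon_{\ell,k}\le\kappa_{\ell,k}$.*

*Proof.* If $k-\ell<n$, then $\varepsilon_{\ell,k}=1$ and we take $v=0$. Otherwise, let $y=g+v\delta$ have least norm among all $v$ with $\deg v\le k-n$.

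For $0\le t\le\ell$, Lemma 4 gives a multiple $f$ of $\delta$ with $f(0)=1$ and $\|f\|^2\le1/\rho_{n,k-t}$, such that $z^tf$ is an admissible variation of $y$. Thus $y\perp z^tf$, and Cauchy–Schwarz gives
$$|y_t|^2\le(\rho_{n,k-t}^{-1}-1)\sum_{i>t}|y_i|^2 .$$
Equivalently, $\sum_{i>t}|y_i|^2\ge\rho_{n,k-t}\sum_{i\ge t}|y_i|^2$. Chaining these inequalities yields $\sum_{i\le\ell}|y_i|^2\le\varepsilon_{\ell,k}\|y\|^2$. Therefore
$$\|y\|^2=\langle g,y\rangle\le\varepsilon_{\ell,k}^{1/2}\,\|g\|\,\|y\| .$$

For the last claim we may assume $\kappa_{\ell,k}<1$, which implies $k-\ell\ge n^2$. For $j\ge n^2$ we have $\rho_{n,j}\ge1-n^2/(j+1)>0$. The claim follows by induction on $t=0,\dots,\ell$ from
$$\Bigl(1-\frac{n^2t}{k+1}\Bigr)\Bigl(1-\frac{n^2}{k+1-t}\Bigr)\ge1-\frac{n^2(t+1)}{k+1},$$
which holds because $k+1-n^2t\le k+1-t$. ∎

Let $\mathcal A_k$ be the space of rows $f(z)$ of degree at most $k$ such that $\sum_if_iw_1(k-i)=0$ for all $w\in\mathfrak B$. These are the laws of the measured variables. All DBOs of depth $k$ arise from one of them by adding elements of $\mathcal A_k$ to its rows. We allow complex coefficients in $\mathcal A_k$. This does not change the minima below, since taking real parts does not increase a norm.

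**Lemma 6.** *Either all $\mathcal A_k$ are zero, or there exist integers $\nu_1,\dots,\nu_r\ge0$ with $\sum\nu_i\le n$, an $r\times r$ polynomial matrix $D$, and an $r\times q_1$ rational matrix $\Theta$, with the following properties.*

*(a) $\mathcal A_k=\{uD\Theta\mid \deg u_i\le k-\nu_i,\ i=1,\dots,r\}$ for every $k$.*

*(b) $\Theta$ is analytic in the closed unit disc, and $\Theta\Theta^*=I$ on the circle.*

*(c) Row $i$ of $D$ has degree at most $\nu_i$, and $\det D$ has no zeros in the open disc.*

*Proof.* Unimodular row operations bring $R$ to the form
$$\begin{bmatrix}L_1&\Delta\\L&0\end{bmatrix}$$
with $\Delta$ and $L$ of full row rank. The operator $\Delta(\sigma)$ is surjective, so the measured behaviour is $\ker L(\sigma)$. Its annihilators are the polynomial combinations of the rows of $L$ [14]. If $L$ has no rows, all $\mathcal A_k$ vanish.

The product of a maximal minor of $L$ and one of $\Delta$ is, up to a constant factor, a maximal minor of $R$. Thus the maximal minors of $L$ have degree at most $n$. We may take $L$ row reduced, with row degrees $\nu_i$, and then $\sum\nu_i\le n$.

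Put $\tilde L(z)=\mathrm{diag}(z^{\nu_i})L(1/z)$. The predictable-degree property [15, Section 6.3] gives $\mathcal A_k=\{u\tilde L\mid\deg u_i\le k-\nu_i\}$.

The matrix Fejér–Riesz theorem [16] states the following. A matrix trigonometric polynomial that is positive semidefinite on the circle, with determinant not identically zero, equals $DD^*$ there for a square polynomial matrix $D$ that is nonsingular in the open disc. We apply it to $\tilde L\tilde L^*$ and put $\Theta=D^{-1}\tilde L$. This gives (a).

The rational matrix $\Theta$ is analytic in the open disc and satisfies $\Theta\Theta^*=I$ at all but finitely many points of the circle. It is therefore bounded there and has no poles on the circle, which gives (b).

On the circle $D=\tilde L\Theta^*$, and $\Theta^*$ contains no positive powers of $z$. This gives the degree bounds in (c). ∎

We can now state the main result.

**Theorem 7.** *Let $\mathfrak B$ have order at most $n$ and a DBO of depth $\ell$. Then, for every $k\ge\ell$,*
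$$\Gamma_k-\Gamma_\infty\ \preceq\ \varepsilon_{\ell,k}\,(\Gamma_\ell-\Gamma_\infty)\ \preceq\ \frac{n^2(\ell+1)}{k+1}\,(\Gamma_\ell-\Gamma_\infty).\tag{6}$$

*Proof.* If all $\mathcal A_k$ vanish, then $\Gamma_k$ is constant. Otherwise, fix a nonzero $c\in\mathbb R^{q_2}$ and put $f=c^\top F^{(\ell)}(z)$. By Lemma 6(a),
$$c^\top\Gamma_kc=\min\{\|f+uD\Theta\|^2\mid\deg u_i\le k-\nu_i\}.$$

Let $g$ be the part of the Fourier series of $f\Theta^*$ that contains the nonnegative powers of $z$. Since $\Theta^*$ has no positive powers, $g$ is a polynomial row of degree at most $\ell$. By Lemma 6(b),
$$\|f+uD\Theta\|^2=\|f\|^2+2\,\mathrm{Re}\langle g,uD\rangle+\|uD\|^2=\|f\|^2-\|g\|^2+\|g+uD\|^2.\tag{7}$$

By Lemma 6(c), $\delta=\det D/\det D(0)$ satisfies the hypotheses of Lemma 4, and column $i$ of $\mathrm{adj}\,D$ has degree at most $n-\nu_i$. Hence, for every row $v$ of degree at most $k-n$, the row $u=v\,\mathrm{adj}\,D/\det D(0)$ is admissible and satisfies $uD=v\delta$. Applying Lemma 5 to each entry of $g$, we obtain from (7)
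$$0\le c^\top\Gamma_kc-(\|f\|^2-\|g\|^2)\le\varepsilon_{\ell,k}\|g\|^2 .$$

Letting $k\to\infty$ shows that $\|f\|^2-\|g\|^2=c^\top\Gamma_\infty c$. As $\|f\|^2=c^\top\Gamma_\ell c$, it follows that $\|g\|^2=c^\top(\Gamma_\ell-\Gamma_\infty)c$. This proves (6). ∎

Inequality (6) holds for any noise covariance $V\succeq0$, with error covariances $\sum_iF_iVF_i^\top$. For $V\succ0$, replace $w_1$ by $V^{-1/2}w_1$. For singular $V$, use $V+aI$ and let $a\downarrow0$. The limit is valid because $c^\top\Gamma_kc$ and $c^\top\Gamma_\infty c$ are infima of quantities that decrease to their values at $a=0$. White process noise is covered by appending it to $w_1$ with recorded value zero.

The observers in [1] may use any delay. This freedom saves a factor of $n$ in the depth. The proof adapts the trace argument used for autonomous signals in [7], [8].

**Theorem 8.** *Under the hypotheses of Theorem 7, let $\gamma_\star$ be the infimum of $\mathrm{tr}\,FF^\top$ over DBOs of all depths and all delays. For every $k\ge\ell$ there is a DBO $F$ of depth $k$, with some delay, such that*
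$$\mathrm{tr}\,FF^\top\le\gamma_\star+\frac{n(\ell+1)}{k-\ell+1}\,\|\Gamma_\ell\| .$$

*Proof.* Let $P$ be right multiplication by $I-\Theta^*\Theta$ on square-summable two-sided series. If there are no laws, take $P=I$ and $r=0$. The operator $P$ is an orthogonal projector that commutes with multiplication by $z$ and annihilates every $\mathcal A_k$.

Let $\beta$ be the sum of $\|Pf\|^2$ over the rows $f$ of $F^{(\ell)}$. If $F'$ is a DBO with delay $\tau'$, then $z^\tau F'$ and $z^{\tau'}F^{(\ell)}$ are DBOs with the same delay, so their rows differ by laws. Hence $\mathrm{tr}\,F'F'^\top\ge\beta$, and so $\gamma_\star\ge\beta$.

Let $P_k$ be the compression of $P$ to rows of degree at most $k$. Since $0\preceq P_k\preceq I$ and $P_k$ vanishes on $\mathcal A_k$, we have $P_k\preceq\Pi_k$. Also,
$$\mathrm{tr}\,P_k=(q_1-r)(k+1),\qquad \mathrm{tr}\,\Pi_k=q_1(k+1)-\dim\mathcal A_k\le(q_1-r)(k+1)+n .$$
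Thus $\Pi_k-P_k$ is positive semidefinite with trace at most $n$.

For $j=0,\dots,k-\ell$, the filter $z^jF^{(\ell)}$ is a DBO of depth $k$ and delay $\tau+j$. Its projection by $\Pi_k$ has total variance
$$\beta+\sum_f\bigl\langle(\Pi_k-P_k)z^jf,\ z^jf\bigr\rangle .$$
The matrix whose rows are all the $z^jf$ has squared norm at most $\max_{|z|=1}\|F^{(\ell)}(z)\|^2\le(\ell+1)\|\Gamma_\ell\|$. The excesses over $\beta$ therefore sum over $j$ to at most $n(\ell+1)\|\Gamma_\ell\|$. We choose the best $j$. ∎

For prediction of the measured output, the comparison with the Kalman filter is purely multiplicative.

**Corollary 9.** *Consider a system in innovation form with $n$ states,*
$$\sigma x=Ax+Bu+Ke,\qquad y=Cx+D_0u+e .$$
*Suppose that $e$ is white with covariance $V$, and that $A-KC$ has its eigenvalues in the closed unit disc. For each $k\ge n$ there is a linear predictor of $y(t)$ from $y(t-k),\dots,y(t-1)$ and $u(t-k),\dots,u(t)$ whose error does not depend on the initial state or the input, and has covariance at most*
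$$\binom{k+n}{n}\binom kn^{-1}\,V .$$

*Proof.* Put $A_c=A-KC$ and $\delta(z)=\det(I-zA_c)$. Take $f=v\delta$ from Lemma 4, with $v$ real. By the Cayley–Hamilton theorem, $\sum_if_iA_c^{k-i}=0$.

Since $\sigma x=A_cx+(B-KD_0)u+Ky$, the sum $\sum_if_ix(t-i)$ is a linear function of $u$ and $y$ at times $t-k,\dots,t-1$. Substituting $e=y-Cx-D_0u$ therefore gives $\sum_if_ie(t-i)=y(t)-\hat y(t)$ for a predictor $\hat y$ of the required form. The covariance of this error is $\|f\|^2V\preceq V/\rho_{n,k}$. ∎

Here $V$ is the error covariance of the steady-state Kalman predictor. The factor multiplying it is $1+n^2/k+O(n^4/k^2)$ for $k\ge n^2$.

## IV. Data-driven test for the attainable accuracy

Let $\mathcal W=(\mathcal W_1,\mathcal W_2)$ consist of finitely many pieces of trajectories of $\mathfrak B$, each with at least $k+1$ samples. As in [1], the mosaic-Hankel matrix $\mathcal H_j(\mathcal W)$ has as columns all windows of $j+1$ consecutive samples. Its block rows are denoted by $(\mathcal H_j(\mathcal W))_N$, $N=0,\dots,j$. In this section the historical data are exact, and only the measurements taken during operation are noisy.

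**Assumption 1.** $\mathrm{Im}\,\mathcal H_k(\mathcal W)=\mathfrak B_k$.

**Theorem 10.** *Let $\mathfrak B$ have order at most $n$. Let $\ell=n+\tau$, $0<\epsilon<1$ and $k+1\ge n^2(\ell+1)/\epsilon$, and suppose that Assumption 1 holds. A DBO with delay $\tau$ exists if and only if*
$$\mathrm{rowspan}\,(\mathcal H_\ell(\mathcal W_2))_n\subseteq\mathrm{rowspan}\,\mathcal H_\ell(\mathcal W_1).$$
*In that case, $F^{(j)}=(\mathcal H_j(\mathcal W_2))_{j-\tau}\,\mathcal H_j(\mathcal W_1)^\dagger$ for $\ell\le j\le k$, and the matrices $\Gamma_j=F^{(j)}F^{(j)\top}$ satisfy*
$$\frac{\Gamma_k-\epsilon\,\Gamma_\ell}{1-\epsilon}\ \preceq\ \Gamma_\infty\ \preceq\ \Gamma_k.\tag{8}$$

*Proof.* Truncating windows shows that Assumption 1 holds at every depth $j\le k$. As in [1, Section IV], the inclusion is therefore equivalent to the existence of a DBO of depth $\ell$. Lemma 2 gives the first claim.

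If $F$ is a DBO of depth $j$, the stated product equals $F\mathcal H_j(\mathcal W_1)\mathcal H_j(\mathcal W_1)^\dagger=F\Pi_j$. Finally, (8) is a rearrangement of (6). ∎

By Proposition 3, under Gaussian noise the left side of (8) bounds the worst-case error of every estimator with delay $\tau$, including nonlinear estimators with unlimited memory. It is computed from finite data and a bound on the order.

## V. Observer design from noisy data

We now suppose that every sample of $\mathcal W$, in both the measured and the relevant variables, is corrupted by independent $\mathcal N(0,I)$ noise. The underlying trajectories are fixed but arbitrary, and we do not impose Assumption 1. Put
$$H=\begin{bmatrix}\mathcal H_k(\mathcal W_1)\\(\mathcal H_k(\mathcal W_2))_{k-\tau}\end{bmatrix}\in\mathbb R^{d\times M},\qquad d=q_1(k+1)+q_2,\qquad\Sigma=\frac1MHH^\top .$$
Only the noisy version $\tilde H=H+\Xi$ is available. We partition $d\times d$ matrices according to the two blocks of $H$, and write
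$$J_X(F)=[-F\ \ I]\,X\,[-F\ \ I]^\top .$$
Thus $J_\Sigma(F)$ is the mean-square error of $F$ on the noise-free data, and it vanishes for every DBO. The algorithm below is a form of bias-compensated least squares [17].

**Algorithm 1:** *Observer from noisy data*

Input: the matrix $\tilde H$ and a parameter $\mu\in(0,1]$.

Output: an observer $\hat F$ and an estimate $\hat\Gamma$ of $\Gamma_\infty$.

1. Form $\tilde\Omega=\frac1M\tilde H\tilde H^\top-(1-\mu)I$.
2. Put $\hat F=\tilde\Omega_{21}\tilde\Omega_{11}^{-1}$.
3. Put $\hat\Gamma=\mu^{-1}J_{\tilde\Omega}(\hat F)-I$.

**Theorem 11.** *Let $\mathfrak B$ have order at most $n$ and a DBO of depth $\ell\le k$. Let $\kappa=\kappa_{\ell,k}$ and $0<\eta\le1/2$. With probability at least $1-6d^2/(\mu^2\eta^2M)$, Algorithm 1 is well defined and*
$$\mu^{-1}J_\Sigma(\hat F)+\hat F\hat F^\top\preceq\Gamma_\infty+(\kappa+4\eta^2)(\Gamma_\ell+I),\tag{9}$$
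$$\hat\Gamma\preceq\Gamma_\infty+(\kappa+\eta)(\Gamma_\ell+I).\tag{10}$$
*If, in addition, $\Sigma_{11}\succeq b\,\Pi_k$ for some $b>0$, then on the same event*
$$\hat\Gamma\succeq\Gamma_\infty-(\eta+\mu/b)(\Gamma_\ell+I).\tag{11}$$

*Proof.* Write $\Omega=\Sigma+\mu I=\Lambda\Lambda^\top$ with $\Lambda$ block lower triangular, so that $\|\Lambda^{-1}\|^2\le1/\mu$. We have $\tilde\Omega-\Omega=Z+Z^\top+N$, where $Z=H\Xi^\top/M$ and $N=\Xi\Xi^\top/M-I$.

The entries within each row of $\Xi$ are independent. Hence, in Frobenius norm,
$$\mathbb E\|\Lambda^{-1}Z\|_{\rm F}^2=\frac dM\,\mathrm{tr}(\Omega^{-1}\Sigma)\le\frac{d^2}M .$$
An off-diagonal entry of $N$ is an average of $M$ products of two different noise samples, and no pair of samples occurs twice. Its variance is therefore $1/M$. A diagonal entry has variance $2/M$, so $\mathbb E\|N\|_{\rm F}^2=(d^2+d)/M$.

The matrices $Z$ and $N$ are uncorrelated, because odd Gaussian moments vanish. Thus $Y=\Lambda^{-1}\tilde\Omega\Lambda^{-\top}-I$ satisfies $\mathbb E\|Y\|_{\rm F}^2\le6d^2/(\mu^2M)$. By Markov's inequality, $\|Y\|\le\eta$ with the stated probability. We work on this event, on which $\tilde\Omega\succ0$.

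For any $F$, put $G=\Lambda_{22}^{-1}(F\Lambda_{11}-\Lambda_{21})$. Then
$$J_\Omega(F)=\Lambda_{22}(I+GG^\top)\Lambda_{22}^\top,\qquad J_{\tilde\Omega}(F)=\Lambda_{22}J_{I+Y}(G)\Lambda_{22}^\top .$$
The least value of $J_\Omega$ is therefore $J^\circ=\Lambda_{22}\Lambda_{22}^\top$. The minimiser $\hat F$ of $J_{\tilde\Omega}$ corresponds to $G=Y_{21}(I+Y_{11})^{-1}$, which has norm at most $2\eta$. Consequently,
$$J_\Omega(\hat F)\preceq(1+4\eta^2)J^\circ,\qquad(1-\eta)J^\circ\preceq J_{\tilde\Omega}(\hat F)\preceq(1+\eta)J^\circ.\tag{12}$$

Now $J_\Omega(F)=J_\Sigma(F)+\mu(FF^\top+I)$. Taking $F=F^{(k)}$ gives $J^\circ\preceq\mu(\Gamma_k+I)$. Together with (12), (6) and $\Gamma_k\preceq\Gamma_\ell$, this proves (9) and (10).

For (11), fix $c$ and $F$, and put $f=c^\top F^{(k)}$ and $a=c^\top(F-F^{(k)})\Pi_k$. Then
$$c^\top J_\Sigma(F)c+\mu|c^\top F|^2\ge b|a|^2+\mu|f+a|^2\ge\frac{b\mu}{b+\mu}|f|^2 .$$
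Hence $J^\circ\succeq\mu\bigl(\frac b{b+\mu}\Gamma_k+I\bigr)$. By (12), $\hat\Gamma\succeq\Gamma_k-(\eta+\mu/b)(\Gamma_k+I)$. Since $\Gamma_\infty\preceq\Gamma_k\preceq\Gamma_\ell$, (11) follows. ∎

**Remark 12.** Run $\hat F$, with fresh noise, on any trajectory whose windows (stacked as in $H$) have second-moment matrix at most $\Sigma/\mu$. The second moment of its error, averaged over these windows, is then bounded by (9).

With $\mu=1$, an excess of at most $\epsilon(\Gamma_\ell+I)$ is obtained with any fixed probability below one from
$$M=O\bigl((q_1+q_2)^2n^4(\ell+1)^2/\epsilon^3\bigr)$$
windows. They may all come from one trajectory of an unstable system. In general $\hat F$ is not exactly deadbeat, but (9) shows that its noise-free mean-square error on the data is $O(\mu)$.

## VI. Example

We show that the constants in Section III are optimal. Let $(\sigma-1)^nw_1=0$, so that $w_1$ is a polynomial in $t$ of degree less than $n$. Extend it to negative times, fix $\tau\le\ell$, and put
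$$w_2(t)=\sum_{i=0}^\ell w_1(t+\tau-i).\tag{13}$$
This behaviour has order $n$. Since it contains the constant signals $w_1$, the coefficients of any DBO sum to $\ell+1$. Hence $\Gamma_\ell=\ell+1$.

For $k\ge n-1$, we use the discrete Chebyshev polynomials [18, Section 9.5]
$$Q_j(t)=\sum_{m=0}^j\frac{(-j)_m(j+1)_m(-t)_m}{(m!)^2(-k)_m},\qquad j<n,$$
where $(a)_m$ is the rising factorial. They are orthogonal on $\{0,\dots,k\}$ and satisfy $Q_j(0)=1$. Their norms are given by
$$\Bigl(\sum_{t=0}^kQ_j(t)^2\Bigr)^{-1}=\frac{(2j+1)(k!)^2}{(k+j+1)!\,(k-j)!}=\rho_{j,k}-\rho_{j+1,k}.$$
The gain $\Gamma_k$ is the squared norm of the functional $w_1|_k\mapsto w_2(k-\tau)$. Reversing time in the window gives
$$\Gamma_k=\sum_{j<n}(\rho_{j,k}-\rho_{j+1,k})\Bigl(\sum_{t=0}^\ell Q_j(t)\Bigr)^2.\tag{14}$$

Suppose that $\kappa=\kappa_{\ell,k}\le1$. For $t\le\ell$, the series for $Q_j(t)$ alternates, and the ratio of successive terms has modulus at most $j(j+1)t/k\le\kappa$. Thus $1-j(j+1)t/k\le Q_j(t)\le1$. The inner sum in (14) therefore lies between $(\ell+1)(1-\kappa/2)$ and $\ell+1$.

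The weights in (14) sum to $1-\rho_{n,k}$, which tends to zero, so $\Gamma_\infty=0$. Moreover, $\rho_{n,k}\le k/(k+n^2)$, because $1/\rho_{n,k}\ge(1+n/k)^n$ for $k\ge n$. Hence $(\ell+1)(1-\rho_{n,k})\ge\kappa/(1+\kappa)$, and
$$\frac{\Gamma_k-\Gamma_\infty}{\Gamma_\ell-\Gamma_\infty}\ \ge\ \frac{\kappa\,(1-\kappa/2)^2}{1+\kappa}\ \ge\ \kappa-2\kappa^2.\tag{15}$$

Letting $k\to\infty$ shows that $n^2$ in Theorem 7 cannot be reduced for any $n$ and $\ell$. Taking $\ell=n$ and $\tau=0$ shows that the causal threshold $n^2(n+1)/\epsilon$ is exact up to a factor $1+O(\epsilon)$. For $\ell=0$, (14) gives $\Gamma_k=1-\rho_{n,k}$, so the first inequality in (6) is an equality.

For Corollary 9, take $y=w_1+e$ with $V=1$, so that $K=0$. The error filter $f$ of an admissible predictor has $f_0=1$ and annihilates all polynomials of degree less than $n$. The corner entry of $\Pi_k$ is $1-\rho_{n,k}$, so the least value of $\|f\|^2$ is exactly $1/\rho_{n,k}$. At $k=2n$, this grows like $(27/16)^n$. For $n=10$, it is about $163$ at $k=20$, $2.71$ at $k=100$, and $1.11$ at $k=1000$.

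For Theorem 8, keep (13), but let $w_1$ range over the real combinations of $e^{\mathrm i\omega_at}$, where
$$\omega_a=\frac{2\pi}{k+1}\Bigl(a-\frac{n+1}2\Bigr),\qquad a=1,\dots,n\le k+1 .$$
These signals are orthogonal on every window whose length is a multiple of $k+1$, which gives $\gamma_\star=0$. Also $\Gamma_\ell\le\ell+1$. For every delay, the least variance at depth $k$ is
$$\frac1{k+1}\sum_{a=1}^n\Bigl|\sum_{t=0}^\ell e^{\mathrm i\omega_at}\Bigr|^2=(1+o(1))\,\frac{n(\ell+1)^2}{k+1}\qquad(k\to\infty).$$
Hence the constant $n$ is optimal too.

## VII. Conclusion

We proved a local-to-global principle for deadbeat observers under white measurement noise. Starting from depth $\ell$, the excess over the best attainable error covariance shrinks by a factor $\epsilon$ at depth $n^2(\ell+1)/\epsilon$, for every behaviour of order at most $n$. The constant $n^2$ is optimal. This gives a finite-data bracket for the attainable accuracy, and a guarantee for observers designed from noisy historical data.

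Two questions remain open. For $\ell\ge1$ and finite $k$, we have located the worst-case ratio only between the bounds (15) and (6). We also do not claim that the data length in Remark 12 is optimal.
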